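# Short proofs of the fundamental theorems for linear systems with bounded switching intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear switching systems with finitely many modes whose switching intervals have lengths in $[m,M]$, where $0<m<M<\infty$. We give short self-contained proofs of the four fundamental theorems of Protasov and Kamalov: the existence of a Lyapunov multinorm for a stable system, the existence of an invariant multinorm for an irreducible system, a sharp Berger–Wang formula, and the termination and correctness of their stability algorithm. The first three follow from one discounted sum. Termination follows from normalizing the polytopes of the algorithm by their radius. Two of the printed statements need a correction. The Berger–Wang formula has to be written in a shift-invariant form. The algorithm needs the discretized system to be irreducible on its graph, which for two modes and a coarse grid can be stronger than the printed assumption.

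## 1. Introduction

The stability of linear switching systems under a lower bound on the time between switches is a classical subject [5, 13]. An upper bound on that time changes the picture. Unstable modes may now form a stable system, and a stable system need not have a Lyapunov function in the usual sense. A theory for this setting was built by Protasov and Kamalov [15]. Our aim is to simplify the proofs of its fundamental theorems.

The systems in question have the form

$$\dot x(t)=A(t)x(t),\qquad A(t)\in\mathcal A=\{A_1,\dots,A_n\},\qquad t\ge 0,\tag{1}$$

where $n\ge2$ and the $A_j$ are real $d\times d$ matrices. The switching law $A(\cdot)$ is piecewise constant, and every switching interval has its length in $[m,M]$, with $0<m<M<\infty$. We call $S=\{\mathcal A,m,M\}$ a *restricted system*. It is *stable* if every trajectory tends to zero.

There are four fundamental theorems in [15], and we keep their numbers. Theorems 1 and 2 provide Lyapunov multinorms for stable systems and invariant multinorms for irreducible ones. Theorem 3 recovers the Lyapunov exponent from periodic laws. Theorem 4 says that, under an irreducibility assumption, a polytope algorithm stops and bounds the exponent. It is the hardest of the four and is our main target.

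The original proofs rest on the theory of systems on graphs [6]. Theorem 2 is deduced from the existence of invariant multinorms for such systems. Theorem 3 also needs a block triangular factorization and the fact that the exponent is the largest exponent of the blocks. Theorem 4 uses the joint spectral radius on a graph, the boundedness of normalized products, a second run of the algorithm for a shifted system, and an eigenvalue perturbation lemma. The later works known to us treat parts of this material. Della Rossa [7] obtained converse Lyapunov theorems for uniformly stable systems. Mejstrik and Protasov [14] shortened the discretization estimate in the dwell time setting.

We use none of these results. The proofs rest on two observations.

* A discounted sum along trajectories is a Lyapunov multinorm. As the discount rate tends to the Lyapunov exponent, this sum blows up, and its normalized limit is a nonzero invariant family of *seminorms*. This holds for reducible systems too, so Theorems 1–3 follow together, with no factorization.
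* Under the irreducibility assumption, the polytopes of the algorithm stay round: their inner and outer radii are comparable. After division by the outer radius, an infinite branch of the algorithm is recurrent, which triggers the stopping rule. No growth rate or extremal norm is needed.

The individual devices are known. The vanishing discount limit is standard in optimal control (see [4]) and is akin to the resolvent proof of the Krein–Rutman theorem [3]. Passing from a seminorm to a norm by irreducibility is a step in the proofs of Barabanov's theorem [1, 16]. Lemma 2 is the recurrence argument of Elsner [8], also used in [15]. Lemma 3 is the graph version of the positivity of the quasi-controllability measure (see [11]). The Taylor expansion at a maximum point in Section 6.3 comes from [14, 15]. We apply it to the norm itself, which removes their lemma on the distance from an arc to its chord.

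Section 2 fixes the notation. Sections 3–5 state the theorems, and Remark 1 and Example 1 explain the two corrections. The theorems are proved in Section 6. All references to statements of [15] are to its arXiv version.

## 2. Basic notions for restricted systems

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathcal B$ for the unit ball, and $\rho$ for the spectral radius. We put $\operatorname{co}_sX=\operatorname{co}(X\cup-X)$ and $\operatorname{co}_s\emptyset=\{0\}$.

A *step* from $i$ to $j\ne i$ of duration $t\in[m,M]$ is the action of the matrix $e^{tA_j}$. A *path* is a sequence of steps, each starting at the index where the previous one ended. A finite path has a *product* $\Pi$, the composition of its matrices, and a total duration $|\Pi|$. A nonempty path and its product are *closed* if the path ends at its starting index. Closed paths correspond to the finite switching laws whose first and last modes differ, that is, to the laws that can be repeated periodically.

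A trajectory of (1) is determined by $x(0)$ and an infinite path $i_0\to i_1\to\cdots$. Here $i_0$ is a formal mode preceding time zero. The switching points are denoted by $0=t_0<t_1<\cdots$. The *Lyapunov exponent* is

$$\sigma=\inf\bigl\{\alpha\ :\ \text{there is } C \text{ with } \|\Pi\|\le Ce^{\alpha|\Pi|}\text{ for all products }\Pi\bigr\}.$$

It is finite, because $e^{-b|\Pi|}\le\|\Pi\|\le e^{b|\Pi|}$ with $b=\max_j\|A_j\|$. Since the steps have bounded duration, $\sigma$ is also the infimum of those $\alpha$ for which $\|x(t)\|\le Ce^{\alpha t}\|x(0)\|$ on all trajectories. Formula (6) below shows that letting $C$ depend on the trajectory gives the same number.

A *multinorm* is a collection $f=(f_1,\dots,f_n)$ of norms on $\mathbb R^d$.

**Proposition 1.**

a) *Every closed product satisfies $\ln\rho(\Pi)\le\sigma|\Pi|$.*

b) *Let $f$ be a multinorm, $\alpha\in\mathbb R$ and $\varepsilon\ge0$. If $e^{-\alpha t}f_j(e^{tA_j}x)\le e^{-\varepsilon}f_i(x)$ for all steps and all $x$, then $\sigma\le\alpha-\varepsilon/M$.*

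*Proof.* a) The powers of $\Pi$ are products, so $\rho(\Pi)^k\le\|\Pi^k\|\le Ce^{\alpha k|\Pi|}$ for each $\alpha>\sigma$. Take $k$th roots and let $k\to\infty$.

b) A path from $i$ to $j$ has at least $|\Pi|/M$ steps, so $f_j(\Pi x)\le e^{(\alpha-\varepsilon/M)|\Pi|}f_i(x)$. All the $f_i$ are equivalent to $\|\cdot\|$. $\square$

## 3. Lyapunov and invariant multinorms

**Definition 1.** A multinorm $f$ is *Lyapunov* if $f_j(e^{tA_j}x)<f_i(x)$ for all steps and all $x\neq0$. Equivalently, the sequence $f_{i_k}(x(t_k))$ strictly decreases on every nonzero trajectory.

**Theorem 1.** *If a restricted system is stable, then $\sigma<0$ and the system has a Lyapunov multinorm.*

**Definition 2.** A multinorm $f$ is *invariant* if the sequence $e^{-\sigma t_k}f_{i_k}(x(t_k))$ is non-increasing on every trajectory and, for all $x(0)$ and $i_0$, is constant on some trajectory with these initial data.

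The family $\mathcal A$ is *irreducible* if its matrices have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.

**Theorem 2.** *A restricted system with irreducible $\mathcal A$ has an invariant multinorm.*

Both theorems are proved in Section 6.2.

## 4. Periodic laws and the Berger–Wang formula

The classical formula of Berger and Wang [2] expresses the growth rate of matrix products through their spectral radii; see [12] for products under Markov constraints. For restricted systems, Proposition 1a) gives a lower bound for $\sigma$ from each closed product. These bounds are sharp even before division by the duration.

**Theorem 3.** *For every restricted system and every $\varepsilon>0$, there are closed products of arbitrarily large duration with $\ln\rho(\Pi)>\sigma|\Pi|-\varepsilon$. Consequently,*

$$\inf_{\Pi\text{ closed},\ |\Pi|\le T}\bigl(\sigma|\Pi|-\ln\rho(\Pi)\bigr)\ \to\ 0\qquad\text{as }T\to\infty,\tag{2}$$

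*and $\sigma$ is the upper limit of $|\Pi|^{-1}\ln\rho(\Pi)$ over closed products as $|\Pi|\to\infty$.*

The proof is also given in Section 6.2.

**Remark 1.** In [15] the formula is printed as $T\sigma-\max_{|\Pi|\le T}\ln\rho(\Pi)\to0$. (The quantity denoted there by $\sigma(\Pi)$ is $\ln\rho(\Pi)$, as its proof shows.) It is proved after a shift $A_j\mapsto A_j-\sigma I$ to the case $\sigma=0$, where it coincides with (2). For $\sigma<0$ the printed expression tends to $-\infty$, since the maximum does not decrease with $T$. Formula (2) is the version that is unchanged by the shift.

## 5. Deciding stability

### 5.1. The algorithm

Fix an integer $N\ge1$ and put $\tau=(M-m)/N$. A step or a path is a *grid* one if its step durations belong to $\{m,m+\tau,\dots,M\}$. The following is Algorithm 1 of [15], a descendant of the invariant polytope algorithm [9].

**Algorithm 1.** Choose $\delta>0$, an index $i_0$ and a point $x_0\ne0$. We keep lists of points $V_1,\dots,V_n$. Initially $V_{i_0}$ contains $x_0$, the only point of generation $0$, and the other lists are empty.

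*Iteration $k\ge1$.* For every point $x\in V_i$ of generation $k-1$ and every grid step from $i$, form the image $y=e^{tA_j}x$.

* If $y$ is in the interior of the current polytope $\operatorname{co}_sV_j$, discard it.
* Otherwise store $y$ in $V_j$ as a point of generation $k$ with parent $x$. Compute $|\Pi|^{-1}\ln\rho(\Pi)$ for each closed terminal part $\Pi$ of the path leading from $x_0$ to $y$.

*Termination.* **Case 1:** a computed value exceeds $-\delta$. **Case 2:** an iteration stores no point.

In Case 2 we put $P_j=\operatorname{co}_sV_j$ and denote by $\|\cdot\|_{P_j}$ the norm with unit ball $P_j$, as well as its operator norm. We set

$$\kappa=\frac{\tau^2}{8}\max_j\|A_j^2\|_{P_j},\qquad \nu=-\frac1m\ln(1-\kappa).\tag{3}$$

The number $\nu$ is defined when $\kappa<1$.

### 5.2. Termination and bounds

**Definition 3.** Subspaces $K_1,\dots,K_n$ form an *invariant family* if $e^{tA_j}K_i\subset K_j$ for all grid steps. The discretization is *irreducible* if every invariant family consists entirely of copies of $\{0\}$ or entirely of copies of $\mathbb R^d$.

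This is irreducibility on the graph, as in [6] and [15, Section 9.1].

**Theorem 4.** *Suppose the discretization is irreducible. Then Algorithm 1 stops after finitely many iterations, for every choice of $\delta$, $i_0$ and $x_0$. In Case 1 we have $\sigma>-\delta$. In Case 2 all the $P_j$ have nonempty interior. If, in Case 2, $\kappa<1$, then $\sigma<\nu$ and $(\|\cdot\|_{P_j})_{j=1}^n$ is a Lyapunov multinorm for $\{\mathcal A-\nu I,m,M\}$.*

We prove this in Section 6.3. The assumption printed in [15] is the irreducibility of the set $\mathcal A_\tau$ of all grid step matrices. It agrees with ours except for two modes on a coarse grid.

**Proposition 2.** *Suppose that $n\ge3$, or that $\tau\rho(A_j)<\pi$ for all $j$. Then the discretization is irreducible if and only if $\mathcal A_\tau$ is. In the second situation both properties are equivalent to the irreducibility of $\mathcal A$.*

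The proof is in the Appendix. In the remaining case the printed assumption is not enough.

**Example 1.** Let $J$ be the rotation of the plane by $\pi/2$. Take $A_{1,2}=-I\pm\pi J$, $m=\frac12$, $M=\frac32$ and $N=1$. Every grid matrix is a nonzero multiple of $J$, so $\mathcal A_\tau$ is irreducible. However, one list stays on the line $\mathbb Rx_0$ and the other on $\mathbb RJx_0$, so no point is ever discarded. Every computed value equals $-1$. For $\delta<1$ the algorithm never stops.

More generally, our assumption is necessary whenever $\sigma\le-\delta$. If $x_0$ lies in the member $K_{i_0}$ of a nontrivial invariant family, no polytope acquires an interior, and Case 1 is excluded by Proposition 1a).

## 6. Proofs of the fundamental theorems

### 6.1. Preliminary results

**Lemma 1.** *For each $\alpha>\sigma$ there is a multinorm $F^\alpha$ such that, for all $i$ and $x$,*

$$F^\alpha_i(x)=\|x\|+\max_{j\ne i,\ t\in[m,M]}e^{-\alpha t}F^\alpha_j(e^{tA_j}x).\tag{4}$$

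*Proof.* Put

$$F^\alpha_i(x)=\sup\ \sum_{k\ge0}e^{-\alpha t_k}\|x(t_k)\|,$$

with the supremum over all trajectories with $x(0)=x$ and $i_0=i$. Fix $\beta\in(\sigma,\alpha)$. Since $t_k\ge km$, the $k$th term is at most $Ce^{-(\alpha-\beta)km}\|x\|$. So $F_i^\alpha$ is a finite supremum of norms, and hence a norm. Splitting off the first step gives (4), where the maximum is attained by continuity. $\square$

**Proposition 3.** *For every restricted system, the matrices $A_j$ have a common invariant subspace $K\ne\mathbb R^d$, and there are seminorms $f_1,\dots,f_n$, each with kernel $K$, such that*

$$f_i(x)=\max_{j\ne i,\ t\in[m,M]}e^{-\sigma t}f_j(e^{tA_j}x)\qquad\text{for all }i\text{ and }x.\tag{5}$$

*Proof.* For $\alpha>\sigma$, let $C_\alpha$ be the maximum of $F_i^\alpha(x)$ over all $i$ and all unit vectors $x$. By (4), every step satisfies

$$e^{-\alpha t}F_j^\alpha(e^{tA_j}x)\ \le\ F_i^\alpha(x)-\|x\|\ \le\ (1-1/C_\alpha)F_i^\alpha(x)\ \le\ e^{-1/C_\alpha}F_i^\alpha(x).$$

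Proposition 1b) gives $\sigma\le\alpha-1/(MC_\alpha)$. Hence $C_\alpha\to\infty$ as $\alpha\downarrow\sigma$.

The norms $F_i^\alpha/C_\alpha$ are bounded by $\|\cdot\|$ and so are $1$-Lipschitz. By the Arzelà–Ascoli theorem, along some sequence $\alpha\downarrow\sigma$ they converge uniformly on bounded sets to seminorms $f_i\le\|\cdot\|$. The largest value of the $f_i$ on the unit sphere is $1$, so they do not all vanish. Dividing (4) by $C_\alpha$ and passing to the limit gives (5).

Let $K_i$ be the kernel of $f_i$. By (5), $e^{tA_j}K_i\subset K_j$ for every step. The matrices are invertible and there are steps in both directions, so these inclusions are equalities. Therefore, for $j\neq i$,

$$e^{sA_j}K_j=e^{(m+s)A_j}K_i=K_j,\qquad 0\le s\le M-m.$$

Differentiation at $s=0$ gives $A_jK_j\subset K_j$, and then $K_i=e^{-mA_j}K_j=K_j$. Thus all the kernels equal one common invariant subspace $K$. It is proper because some $f_i$ is nonzero. $\square$

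**Lemma 2.** *Let $u_k$ be a sequence in a finite-dimensional space, bounded and bounded away from zero, and let $i_k\in\{1,\dots,n\}$. Let $Q_{lk}$, $l<k$, be uniformly bounded operators with $Q_{lk}u_l=u_k$. Then for every $\theta<1$ there are $l<k$, with $k-l$ arbitrarily large, such that $i_l=i_k$ and $\rho(Q_{lk})>\theta$.*

*Proof.* Choose indices $k_1<k_2<\cdots$ with gaps tending to infinity, such that $i_{k_s}$ is constant and $u_{k_s}\to u\ne0$. A limit point $Q$ of the operators $Q_{k_sk_{s+1}}$ satisfies $Qu=u$, so $\rho(Q)\ge1$. The claim follows from the continuity of $\rho$. $\square$

### 6.2. Proofs of Theorems 1, 2 and 3

Take $K$ and $f$ from Proposition 3. Starting from any $x(0)$ and $i_0$, choose at each switching point a step that attains the maximum in (5). This gives a trajectory with

$$f_{i_k}(x(t_k))=e^{\sigma t_k}f_{i_0}(x(0)),\qquad k\ge0.\tag{6}$$

*Proof of Theorem 1.* Take a trajectory (6) with $x(0)\notin K$. It can tend to zero only if $\sigma<0$. So Lemma 1 applies with $\alpha=0$, and (4) gives $F_j^0(e^{tA_j}x)\le F_i^0(x)-\|x\|$ for every step. Thus $F^0$ is a Lyapunov multinorm. $\square$

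*Proof of Theorem 2.* Irreducibility forces $K=\{0\}$, so $f$ is a multinorm. The two properties in Definition 2 follow from (5) and (6). $\square$

*Proof of Theorem 3.* All products act on the nonzero space $\mathbb R^d/K$, where the $f_i$ are norms. Take a trajectory (6) with $f_{i_0}(x(0))=1$, and let $\Pi_{lk}$ be its product between the times $t_l$ and $t_k$. Let $u_k$ be the class of $e^{-\sigma t_k}x(t_k)$ in the quotient, and let $Q_{lk}$ be the operator induced by $e^{-\sigma(t_k-t_l)}\Pi_{lk}$.

Then $Q_{lk}u_l=u_k$ and $f_{i_k}(u_k)=1$. By (5), $f_{i_k}(Q_{lk}u)\le f_{i_l}(u)$ for all $u$. So Lemma 2 applies with $\theta=e^{-\varepsilon}$. Every eigenvalue on the quotient is an eigenvalue on $\mathbb R^d$. We therefore obtain arbitrarily long closed products with

$$e^{-\sigma|\Pi_{lk}|}\rho(\Pi_{lk})\ \ge\ \rho(Q_{lk})\ >\ e^{-\varepsilon}.$$

The remaining assertions follow from this and Proposition 1a). $\square$

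### 6.3. Proof of Theorem 4

Besides Proposition 1 and Lemma 2, we need only one fact.

**Lemma 3.** *If the discretization is irreducible, there are $D\in\mathbb N$ and $c_0>0$ with the following property. For all $i$, $j$ and $x$, the set $\operatorname{co}_s\{\Pi x\}$, taken over grid paths from $i$ to $j$ with at most $D$ steps, contains the ball $c_0\|x\|\mathcal B$.*

*Proof.* Fix $i$ and a unit vector $x$. Let $K_j$ be the span of the vectors $\Pi x$ over all grid paths from $i$ to $j$. These subspaces form a nonzero invariant family, so each of them is $\mathbb R^d$. Hence, for each $j$, some $d$ of these vectors form a basis. The same products give bases for all unit vectors near $x$, and the symmetrized hulls of these bases contain a fixed ball about the origin. Finitely many such neighbourhoods cover the sphere, and there are finitely many pairs $(i,j)$. $\square$

*Proof of Theorem 4.* Let $P_j^k$ be the polytope $\operatorname{co}_sV_j$ after $k$ iterations. An image of a stored point is either stored or already lies in the current polytope. Therefore

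$$P_j^k\subset P_j^{k+1},\qquad e^{tA_j}P_i^k\subset P_j^{k+1}\quad\text{for every grid step}.\tag{7}$$

**Termination.** Suppose the algorithm runs forever. Let $r_k$ be the largest norm of a point of generation at most $k$. Then $r_k\le r_{k+1}\le ar_k$, where $a\ge1$ bounds the norms of the grid matrices. Apply Lemma 3 to a point of generation at most $k$ with norm $r_k$. By (7), every $P_j^{k+D}$ contains $c_0r_k\mathcal B$. With $c=c_0a^{-D}$, this gives

$$c\,r_k\mathcal B\ \subset\ P_j^k\ \subset\ r_k\mathcal B\qquad\text{for all }j\text{ and all }k\ge D.\tag{8}$$

The stored points form an infinite, finitely branching tree. By König's lemma it has an infinite branch $x_0,x_1,\dots$, with $x_k\in V_{i_k}$ of generation $k$. Let $\Pi_{lk}$ be the product leading from $x_l$ to $x_k$. For $D<l<k$ put

$$u_k=\frac{x_k}{r_k},\qquad Q_{lk}=\frac{r_l}{r_k}\,\Pi_{lk},\qquad\text{so that}\quad Q_{lk}u_l=u_k.$$

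The point $x_k$ was stored, so it is not in the interior of $P_{i_k}^{k-1}$. By (8), $\|x_k\|\ge cr_{k-1}$, and hence $c/a\le\|u_k\|\le1$. By (7), $\Pi_{lk}P_{i_l}^l\subset P_{i_k}^k$, so (8) gives $\|Q_{lk}\|\le1/c$.

Lemma 2 now provides $l<k$ with $i_l=i_k$ and $\rho(Q_{lk})>e^{-\delta m}$. Since $r_k\ge r_l$ and $|\Pi_{lk}|\ge m$,

$$\ln\rho(\Pi_{lk})\ \ge\ \ln\rho(Q_{lk})\ >\ -\delta m\ \ge\ -\delta|\Pi_{lk}|.$$

This closed product was tested when $x_k$ was stored. So the algorithm stopped in Case 1, a contradiction.

**Case 1.** The bound $\sigma>-\delta$ follows from Proposition 1a).

**Case 2.** The last iteration changes no polytope, so (7) becomes

$$e^{tA_j}P_i\subset P_j\quad\text{for every grid step}.\tag{9}$$

That iteration discarded a point, so one of the polytopes has nonempty interior. By (9), they all do.

Fix $i\ne j$ and $x$ with $\|x\|_{P_i}=1$. Put $y(t)=e^{tA_j}x$. Let $H$ be the maximum of $\|y(t)\|_{P_j}$ on $[m,M]$, attained at $t^*$. We claim that

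$$(1-\kappa)H\le1.\tag{10}$$

By (9), $\|y(s)\|_{P_j}\le1$ at every grid point $s$. This proves (10) if $t^*$ is an endpoint. Otherwise take a linear functional $p$ with $|p|\le\|\cdot\|_{P_j}$ and $p(y(t^*))=H$. The function $\varphi(t)=p(y(t))$ has an interior maximum at $t^*$, so $\varphi'(t^*)=0$. Also $|\varphi''|=|p(A_j^2y)|\le\|A_j^2\|_{P_j}H$ on $[m,M]$. Taylor's formula at a grid point $s$ with $|s-t^*|\le\tau/2$ gives

$$1\ \ge\ \varphi(s)\ \ge\ H-\frac{\tau^2}{8}\|A_j^2\|_{P_j}H\ \ge\ (1-\kappa)H,$$

which proves (10).

Next, $\kappa>0$. Otherwise all $A_j^2=0$, so the $A_j$ have zero trace and all step matrices have determinant $1$. Comparing volumes in (9), in both directions, shows that these inclusions are equalities. Grid steps then map boundary points to boundary points, which are never discarded. A stored vertex would have descendants in every generation, contrary to Case 2.

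Now let $\kappa<1$, so that $\nu>0$ and $e^{-\nu m}=1-\kappa$. For $t\in(m,M]$, (10) gives $e^{-\nu t}\|y(t)\|_{P_j}<(1-\kappa)H\le1$. For the grid point $t=m$, we have $e^{-\nu m}\|y(m)\|_{P_j}\le1-\kappa<1$. Thus

$$\bigl\|e^{t(A_j-\nu I)}x\bigr\|_{P_j}<\|x\|_{P_i}\qquad\text{for all steps and all }x\ne0,$$

which is the Lyapunov property for $\mathcal A-\nu I$. By compactness, the ratio of the two sides is at most $e^{-\varepsilon}$ for some $\varepsilon>0$. Proposition 1b) gives $\sigma\le\nu-\varepsilon/M<\nu$. $\square$

## Appendix

*Proof of Proposition 2.* A common invariant subspace of $\mathcal A$ is invariant for $\mathcal A_\tau$. A common invariant subspace of $\mathcal A_\tau$, repeated $n$ times, is an invariant family.

Conversely, let $K_1,\dots,K_n$ be a nontrivial invariant family. As in Proposition 3, invertibility gives $e^{tA_j}K_i=K_j$ for all grid steps. So the $K_j$ have a common dimension strictly between $0$ and $d$.

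If $n\ge3$, any two indices $i,i'$ differ from some $j$, and $K_i=e^{-mA_j}K_j=K_{i'}$. All the $K_j$ coincide, so $\mathcal A_\tau$ is reducible.

If $\tau\rho(A_j)<\pi$ for all $j$, then $\tau A_j$ is the principal logarithm of $e^{\tau A_j}$ and is therefore a polynomial in that matrix [10, Chapter 1]. The coefficients can be taken real, since both matrices are real. From $e^{\tau A_j}K_j=e^{(m+\tau)A_j}K_i=K_j$ we get $A_jK_j\subset K_j$. Then $K_i=e^{-mA_j}K_j=K_j$, so both $\mathcal A$ and $\mathcal A_\tau$ are reducible. $\square$
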